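# Differential Matching in Adaptive Control with Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched uncertainty leaves a control contraction metric intact, which is why adaptation can be added to a nominal contracting controller. This work asks which other uncertainties have that property. The metrics considered are complete and have the input vector fields as Killing fields. Such a metric remains valid for all real parameter values exactly when the uncertainty satisfies a *differential* matching condition. Any bounded reference feasible for the true plant can then be tracked adaptively, using a regressor that is a path integral along the geodesic. The unmatched directions gained in this way are then counted. With $n$ states and one input, either the adaptation error comes from an explicit sliding variable or there are at most $n(n+1)/2-1$ of them, and this bound is attained for every $n\ge3$. With several inputs the number is finite if the directions orthogonal to the inputs are bracket generating. Finally, a polynomial family with bounded parameters is shown to have a common curved metric of this class, but no common flat one and no common continuous sliding variable.

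## I. Introduction

Direct adaptive control is simplest when the unknown terms lie in the span of the input matrix. Under this matching condition a nominal design remains valid, and the adaptation law can be driven by a sliding variable [2]. Extended matching [3] and backstepping [4] move the uncertainty away from the input at the price of a parameter-dependent Lyapunov function. It is classical that matching is unnecessary when a parameter-independent Lyapunov function happens to exist [5], but this does not say for which uncertainties one does.

Lopez and Slotine [1] brought contraction analysis [6] and control contraction metrics (CCMs) [7] to this problem. Their Lemma 1 shows that a nominal metric remains a CCM under every matched uncertainty, and their adaptation law is driven by the tangent of a minimizing geodesic. This avoids the explicit change of coordinates used in [8], which amounts to a flat metric. Later work treats unmatched uncertainty with parameter-dependent metrics or Lyapunov functions [9]–[12], and [13] computes bounded parameter ranges over which a fixed metric persists. In [1] the Lyapunov function is differential, but the matching condition is still pointwise. This suggests a question that does not appear to have been asked: *which uncertainties can a contraction metric not distinguish from matched ones, and how many are there?*

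The answer is governed by an overdetermined equation that also describes linear first integrals in nonholonomic mechanics [14]. Its five solutions on the three-dimensional Heisenberg group were computed in [15, Lemma 4]. Prolongation methods going back to Tanaka [16] give sharp bounds for equations of this kind on contact manifolds [17] and on other distributions of a fixed parabolic type [18]. The counting arguments below borrow those ideas. The distribution defined by a CCM need not have a fixed type, however, and the single-input result here assumes nothing about it.

**Statement of contributions:** For complete metrics with Killing inputs, this work

- proves the converse of [1, Lemma 1], with differential matching in place of matching (Theorem 1);
- extends the matched adaptation law of [1] to this class, and the extended matched law to plants with an integrator at each input (Theorems 2 and 3);
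- counts the resulting unmatched directions, sharply for one input and for distributions of step two (Theorems 4 and 5);
- exhibits a family that the geodesic law handles but that has no parameter-independent sliding variable or flat metric (Theorem 6).

## II. Problem Formulation & Preliminaries

The plant is
$$\dot x=f_\theta(x)+B(x)u,\qquad f_\theta=f-\Delta^\top\theta=f-\sum_{i=1}^p\theta_ig_i, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and an unknown constant $\theta\in\mathbb R^p$. All data are smooth. The matrix $B$ has columns $b_j$ and rank $m<n$ everywhere, and $\ell=n-m$. A vector field is *matched* if it equals $B\varphi$ for some function $\varphi$. The *number of unmatched directions* of (1) is the dimension of the real span of the $g_i$ modulo matched fields.

Let $M(x)$ be a complete Riemannian metric. Write $E(x,x_d)$ for the squared distance and $\gamma:[0,1]\to\mathbb R^n$ for a minimizing geodesic from $x_d$ to $x$. For a matrix function $r$ with $n$ columns, put $\int_\gamma r=\int_0^1r(\gamma)\gamma_s\,ds$. The Lie derivative along $g$ is $\mathcal L_gM=\partial_gM+Dg^\top M+MDg$, and $g$ is *Killing* if this vanishes. Along any geodesic,
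$$[g]_\gamma:=\langle g,\gamma_s\rangle\Big|_{s=0}^{s=1}=\frac12\int_0^1\gamma_s^\top(\mathcal L_gM)\gamma_s\,ds. \tag{2}$$
The first variation formula [19], applied to the curve $\gamma+sh+(1-s)h_d$, gives
$$E(x+h,x_d+h_d)\le E(x,x_d)+2\langle\gamma_s(1),h\rangle-2\langle\gamma_s(0),h_d\rangle+O(|h|^2+|h_d|^2), \tag{3}$$
uniformly on compact sets and for every minimizing $\gamma$. If the metric depends on $\theta$ and $\theta$ changes by $k$, the right side gains $\sum_ik_i\int_0^1\gamma_s^\top(\partial_{\theta_i}M)\gamma_s\,ds+O(|k|^2)$.

A distribution is *bracket generating* at a point if its sections and their iterated brackets span $\mathbb R^n$ there. Two standard facts are used.

- *Chow's theorem* [20]. On a connected open set where a distribution is bracket generating, any two points are joined by a piecewise smooth curve tangent to it.
- *O'Neill's formula* [21]. For a Riemannian submersion onto a flat space, orthonormal horizontal fields $X,Y$ span a plane of sectional curvature $-\frac34|[X,Y]^{\rm vert}|^2$.

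## III. Review of Contraction Metrics

Let $H_x=\ker B(x)^\top M(x)$ be the space orthogonal to the inputs.

**Definition 1** (cf. [7]). A complete metric $M$ is a *strong CCM* with rate $\lambda>0$ for $\dot x=f+Bu$ if every $b_j$ is Killing and $\delta^\top(\mathcal L_fM+2\lambda M)\delta\le0$ for all $\delta\in H$.

These are the stronger CCM conditions used in [1], with uniform boundedness relaxed to completeness.

Let $\Pi=B(B^\top MB)^{-1}B^\top M$, so that $I-\Pi$ projects onto $H$. Every symmetric matrix $\Sigma$ decomposes as
$$\Sigma=(I-\Pi)^\top\Sigma(I-\Pi)+MBR+R^\top B^\top M,\qquad R=R[\Sigma]:=(B^\top MB)^{-1}B^\top\Sigma\,(I-\tfrac12\Pi). \tag{4}$$
Hence the gain $K=-R[\mathcal L_fM+2\lambda M]$ satisfies
$$\mathcal L_fM+MBK+K^\top B^\top M\preceq-2\lambda M. \tag{5}$$
Since the $b_j$ are Killing, (2) shows that the *momentum*
$$J=B(\gamma)^\top M(\gamma)\gamma_s\in\mathbb R^m$$
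is constant along a geodesic. It is the error signal of the matched adaptation law in [1]. By (2), (3) and (5), two nominal trajectories with inputs $u,u_d$ satisfy
$$\tfrac12\dot E\le[f]_\gamma+J^\top(u-u_d)\le-\lambda E+J^\top\Big(u-u_d-\int_\gamma K\Big). \tag{6}$$

## IV. Adaptive Control with Differential Matching

### A. Overview

The uncertainties that preserve a given metric are characterized first, and an adaptation law is derived for them. The same is then done one integrator away from the input. The main results count how many of these uncertainties are not matched.

### B. Differentially Matched Uncertainty

**Assumption 1.** $M$ is a strong CCM with rate $\lambda$ for (1) at $\theta=0$.

**Definition 2.** A vector field $g$ is *differentially matched* if, for some smooth $r:\mathbb R^n\to\mathbb R^{m\times n}$,
$$\mathcal L_gM=MBr+r^\top B^\top M. \tag{7}$$

By (4), this holds exactly when the quadratic form $\mathcal L_gM$ vanishes on $H$. A matched field $B\varphi$ satisfies (7) with $r=D\varphi$. Definition 2 drops the requirement that $r$ be a Jacobian. By (2),
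$$[g]_\gamma=J^\top\int_\gamma r. \tag{8}$$

**Theorem 1.** *Under Assumption 1 the following are equivalent.*

*(a) $M$ is a strong CCM for (1) for every $\theta\in\mathbb R^p$.*

*(b) Every $g_i$ is differentially matched.*

*(c) For every $\theta\in\mathbb R^p$ and every pair $(x,x_d)$ at which $E$ is differentiable, some inputs to two copies of (1) make $\dot E\le0$.*

*In that case the rate in (a) can be taken to be $\lambda$ for every $\theta$.*

*Proof.* See Appendix.

**Assumption 2.** The known signals $x_d(t)$, $u_d(t)$ and $\Psi(t)\in\mathbb R^{m\times p}$ are bounded and continuous, and $\dot x_d=f_\theta(x_d)+B(x_d)(u_d+\Psi\theta)$ for the true $\theta$.

The choice $\Psi=0$ covers a trajectory produced by a copy of the true plant. A nominal trajectory along which $\Delta(x_d)^\top=B(x_d)\Psi$ is also covered.

Minimizing geodesics need not be unique, so the controllers below may be discontinuous. Any choice of geodesic is allowed. A *solution* means a Carathéodory solution on $[0,\infty)$, or a locally uniform limit of Euler polygons whose step tends to zero. Write $\tilde\theta=\hat\theta-\theta$.

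**Theorem 2.** *Let Assumptions 1 and 2 hold, let each $g_i$ satisfy (7) with $r=r_i$, and let $\Gamma\succ0$. Define*
$$\Phi=\Psi+\Big[\int_\gamma r_1\ \cdots\ \int_\gamma r_p\Big],\qquad u=u_d+\int_\gamma K+\Phi\hat\theta,\qquad\dot{\hat\theta}=-\Gamma\Phi^\top J. \tag{9}$$
*A solution exists from every initial condition. Along every solution, $V=E+\tilde\theta^\top\Gamma^{-1}\tilde\theta$ satisfies*
$$V(t)+2\lambda\int_0^tE\le V(0), \tag{10}$$
*the signals $x$ and $\hat\theta$ are bounded, and $x-x_d\to0$.*

*Proof.* See Appendix.

**Remark 1.** If $\Delta^\top=B\varphi^\top$ and the reference is nominal, then $\Phi=\varphi(x)^\top$ and (9) is the law of [1, Theorem 2]. The damping of [1, Lemma 2] also carries over: adding $-\kappa\Phi\Phi^\top J$ to $u$, with $\kappa>0$, gives $\dot E\le-2\lambda E+|\tilde\theta|^2/(2\kappa)$.

### C. Extended Matched Uncertainty

Now place an integrator at each input:
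$$\dot x=f_\theta(x)+B(x)z,\qquad\dot z=w. \tag{11}$$
Bars refer to this system, so $\bar x=(x,z)$, $\bar B=[0\ \ I]^\top$ and $\bar g_i=(g_i,0)$. The uncertainty in (11) is extended matched exactly when it is matched in (1).

**Definition 3.** A smooth family $\bar M(\bar x,\theta)$ is *compensable* if $\partial_{\theta_i}\bar M=\bar M\bar BQ_i+Q_i^\top\bar B^\top\bar M$ for some matrix functions $Q_i$.

This is the form of the identity in [1, Lemma 3], which lets the input cancel the motion of the estimate. It is a restriction on the family, since multiplying $\bar M$ by $e^{\theta_1}$ destroys it.

**Theorem 3.** *System (11) has a compensable family of strong CCMs indexed by $\theta\in\mathbb R^p$ if and only if one metric $M$ is a strong CCM for (1) for every $\theta\in\mathbb R^p$. One such family is*
$$\delta^\top\bar M\delta=\delta_x^\top M\delta_x+\Big|\delta_z-\Big(K+\sum_i\theta_ir_i\Big)\delta_x\Big|^2. \tag{12}$$
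*Let $(\bar x_d,w_d)$ be a bounded continuous trajectory of the true system (11). Let $\gamma$ and $\bar K$ be a minimizing geodesic and the gain (5) for (12) at $\hat\theta$. Then the conclusions of Theorem 2 hold for*
$$\dot{\hat\theta}=-\Gamma\big([\bar g_1]_\gamma,\dots,[\bar g_p]_\gamma\big)^\top,\qquad w=w_d+\int_\gamma\bar K+\sum_i\dot{\hat\theta}_i\int_\gamma[\,r_i\ \ 0\,]. \tag{13}$$

*Proof.* See Appendix.

For plants of the form (11), the cancellation method of [1] therefore reaches past extended matching by exactly the fields counted next.

### D. Number of Unmatched Directions

Let $\mathcal U$ be the space of differentially matched fields with values in $H$, and let $\nu=\dim\mathcal U$. Every differentially matched field is uniquely a matched field plus an element of $\mathcal U$. By Theorem 1, $\nu$ is the number of unmatched directions of unlimited size that $M$ tolerates.

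**Definition 4.** A continuous $\sigma:\mathbb R^n\to\mathbb R$ is a *sliding variable* for a single-input system if the following holds. Any two trajectories on $[0,\infty)$, one of them bounded, with $\sigma(x(t))=\sigma(x'(t))$ for all $t$ converge to each other, whatever their inputs.

**Theorem 4.** *Let Assumption 1 hold with $m=1$ and $B=b$, and put $\alpha=b^\top M/(b^\top Mb)$.*

*(i) If $\alpha=D\sigma$ for some function $\sigma$, then $J$ is a positive multiple of $\sigma(x)-\sigma(x_d)$. The function $\sigma$ is a sliding variable for every system with input field $b$ for which $M$ is a strong CCM. Moreover, $\nu$ is $0$ or $\infty$.*

*(ii) Otherwise*
$$\nu\le\frac{n(n+1)}2-1,$$
*and equality occurs for every $n\ge3$.*

*Proof.* See Appendix.

Thus sufficiently rich unmatched uncertainty forces the geodesic error signal to be explicit.

**Corollary 1.** *Suppose (1) has one input and some metric is a strong CCM for it for every $\theta\in\mathbb R^p$. If (1) has at least $n(n+1)/2$ unmatched directions, then it has a smooth sliding variable independent of $\theta$. For every $n\ge3$ this fails with $n(n+1)/2-1$ directions.*

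*Proof.* See Appendix.

**Theorem 5.** *Let Assumption 1 hold.*

*(i) If $H$ is bracket generating everywhere, then $\nu<\infty$.*

*(ii) If in addition $H+[H,H]=\mathbb R^n$ at some point, then*
$$\nu\le\binom{2\ell+1}{\ell-1}.$$
*Equality occurs for every $\ell\ge2$ with $m=\ell(\ell-1)/2$ inputs.*

*(iii) If $B$ is constant, $M$ is real analytic and $H$ fails to be bracket generating somewhere, then $\nu$ is $0$ or $\infty$.*

*Proof.* See Appendix.

**Remark 2.** Killing fields are differentially matched, and a metric has at most $n(n+1)/2$ independent ones. In Theorem 4(ii), differential matching therefore gains no more than maximal symmetry would, although the fields involved need not be symmetries. With several inputs it can gain more. For $n=10$ and $m=6$, Theorem 5 gives a metric with $\nu=84$, while no metric has more than $55$ Killing fields.

### E. Offline/Online Computation

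Let $W=M^{-1}$, and let the columns of $B_\perp$ span $\ker B^\top$. Differential matching reads
$$B_\perp^\top\big(Dg_iW+WDg_i^\top-\partial_{g_i}W\big)B_\perp=0,\qquad i=1,\dots,p.$$
These equalities are linear in $W$ and do not contain $\theta$, so they can be appended to the convex program of [7] for the nominal system. One may then take $r_i=R[\mathcal L_{g_i}M]$. Online, (9) adds $p$ quadratures along a geodesic that has already been computed.

## V. Illustrative Example

Let $n\ge3$, $x=(y,v)\in\mathbb R^{n-1}\times\mathbb R$ and $\Omega y=(y_2,-y_1,0,\dots,0)^\top$. Consider
$$\dot y=-y+G(y,v),\qquad\dot v=u,\qquad G=c+Sy+va-(a^\top y)\,\Omega y, \tag{14}$$
where the vectors $a,c$ and the skew matrix $S$ are unknown. There are $n(n+1)/2-1$ unmatched directions. They include the gain $a$ through which $v$ acts on $y$, which may have any direction or vanish. Take
$$\delta^\top M\delta=|\delta_y|^2+(\alpha\delta)^2,\qquad\alpha\delta=\delta_v-(\Omega y)^\top\delta_y. \tag{15}$$
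The input field $\partial_v$ is Killing. The metric is complete, because a bound on the length of a curve bounds first $y$ and then $v$.

For a field $g$ with $y$-component $F$ and for $\delta\in H=\ker\alpha$, one has $\delta^\top(\mathcal L_gM)\delta=2\delta_y^\top DF\,\delta$. The choice $F=-y$ gives Assumption 1 with $\lambda=1$. Since $S$ and $\Omega$ are skew,
$$\delta_y^\top DG\,\delta=(a^\top\delta_y)\big(\delta_v-(\Omega y)^\top\delta_y\big),$$
which vanishes on $H$. All the uncertainty is thus differentially matched, and Theorem 2 applies. The exterior derivative $d\alpha=2\,dy_1\wedge dy_2$ is nonzero, so (15) attains the bound of Theorem 4(ii).

The one-form in (7) is unique for one input. For the field $(G,0)$ it is
$$r=(a-\Omega G)^\top dy-(\Omega y)^\top dG,\qquad\text{with}\qquad dr(\partial_v,\cdot)=-2(\Omega a)^\top dy.$$
When $\Omega a\ne0$ the regressor therefore depends on the path, and the field is not the sum of a matched field and a Killing field.

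**Theorem 6.** *Let $n\ge3$, and consider the plants (14) with $S=0$ and $|a|,|c|\le\sqrt2$.*

*(i) No continuous function is a sliding variable for all of them.*

*(ii) Every metric that is a strong CCM for all of them has negative sectional curvature somewhere. In particular, none is the pullback of a constant metric by a change of coordinates.*

*Proof.* See Appendix.

For $n=3$, put $y=(x_1,x_2)$ and $v=x_3+x_1x_2$. Up to matched terms, (14) becomes
$$\begin{aligned}\dot x_1&=-x_1+c_1+\rho x_2+a_1x_3-a_2x_2^2,\\ \dot x_2&=-x_2+c_2-\rho x_1+a_1x_1^2+a_2(x_3+2x_1x_2),\\ \dot x_3&=\tanh x_2+u,\end{aligned}$$
and (15) becomes the Heisenberg metric $\delta_1^2+\delta_2^2+(\delta_3+2x_1\delta_2)^2$. The member $a=(1,0)$, $c=0$, $\rho=0$ is the example of [1] at $\theta=(1,0,0)$. At that value, the metric found numerically in [1] is, up to rounding,
$$\frac{\delta_1^2}{1.42}+\frac{\delta_2^2}{6.21}+\frac1{4.37}\Big(\delta_3+2\,\frac{1.42}{6.21}\,x_1\delta_2\Big)^2.$$
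After rescaling coordinates it has the same $H$ as (15) and, up to a constant, the same restriction to $H$. It is therefore extremal, with $\nu=5$.

## VI. Discussion

Matching is the integrable case of the condition that the metric actually imposes. Dropping integrability keeps the form of the adaptation law and admits a space of new uncertainties whose size is governed by the brackets of $H$.

The results have a definite scope. The counts concern a parameter-independent metric and parameters of unlimited size. Theorem 6 excludes parameter-independent sliding variables and flat strong CCMs, not every design that avoids geodesics. Sharp bounds for distributions of higher step are left open, as is a quantitative version of Theorem 4 for large bounded parameter sets.

## Appendix

**Proof of Theorem 1.** If (b) holds, then $\mathcal L_{f_\theta}M$ and $\mathcal L_fM$ agree on $H$, which gives (a) with rate $\lambda$. If (a) holds, then (6) applied to $f_\theta$ gives (c).

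Assume (c). Fix $x_d$ and $\delta\in H_{x_d}$, and let $\gamma(s)=\exp_{x_d}(s\varepsilon\delta)$. For small $\varepsilon$ this geodesic is minimizing and $E$ is smooth at its endpoints. Its momentum is zero, so
$$\tfrac12\dot E=[f]_\gamma-\sum_i\theta_i[g_i]_\gamma$$
whatever the inputs. This is nonpositive for every $\theta$, hence $[g_i]_\gamma=0$. Dividing (2) by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $\delta^\top(\mathcal L_{g_i}M)\delta=0$. Now (4) gives (b). ∎

**Proof of Theorem 2.** Evaluate the linear term of (3) on the closed-loop velocities. By (6) and (8),
$$\tfrac12\dot E\le[f]_\gamma-\sum_i\theta_i[g_i]_\gamma+J^\top(u-u_d-\Psi\theta)\le-\lambda E+J^\top\Phi\tilde\theta.$$
The adaptation law cancels the last term, so $\dot V\le-2\lambda E$. Since $E$ is locally Lipschitz, (10) follows for Carathéodory solutions.

On the set $V\le V(0)+1$, completeness and boundedness of $x_d$ confine $x$, $\hat\theta$, $\gamma$ and $\gamma_s$ to compact sets. The closed-loop velocities are therefore bounded there. Fix $T$. By (3) and uniform continuity of $\dot x_d$ on bounded intervals, an Euler step of length $h$ from this set at a time $t\le T$ changes $V$ by at most $-2\lambda hE+o(h)$, uniformly.

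For small $h$ the polygons thus stay in the set up to time $T$ and share a Lipschitz constant. The Arzelà–Ascoli theorem and a diagonal argument give a limit on $[0,\infty)$. Summing the step inequality gives (10) for every such limit.

Along any solution, $E$ is Lipschitz in time and integrable. Barbalat's lemma gives $E\to0$, and hence $x-x_d\to0$. ∎

**Proof of Theorem 3.** The columns of $\bar B$ are Killing exactly when $\bar M$ does not depend on $z$. Completing the square, such a family has the form
$$\delta^\top\bar M\delta=\delta_x^\top M\delta_x+(\delta_z-L\delta_x)^\top P(\delta_z-L\delta_x),$$
where $M,L,P$ depend on $(x,\theta)$ and $\bar H=\{\delta_z=L\delta_x\}$. The second summand and its first derivatives vanish on $\bar H$. By (4), compensability is therefore equivalent to $\partial_\theta M=0$. Likewise, the contraction condition is equivalent to
$$\mathcal L_{f_\theta}M+\sum_jz_j\mathcal L_{b_j}M+MBL+L^\top B^\top M\preceq-2\lambda M\quad\text{for all }z. \tag{16}$$

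Suppose a compensable family of strong CCMs exists. Since $z$ is arbitrary, (16) forces $\mathcal L_{b_j}M=0$. Restricting (16) to $H$ gives the contraction condition for $M$. The metric $M$ is complete, because each curve lifts through $\dot z=L\dot x$ to a curve of the same length.

Conversely, Theorem 1 supplies the $r_i$, and (5) and (7) give (16) with $L=K+\sum_i\theta_ir_i$. A curve of bounded length for (12) that starts in a compact set has bounded $x$, and then bounded $z$, uniformly for bounded $\theta$. So (12) is complete, locally uniformly in $\theta$. It is compensable with $Q_i=-[\,r_i\ \ 0\,]$.

Finally, write $\bar f_\theta=\bar f_{\hat\theta}+\sum_i\tilde\theta_i\bar g_i$. The parameter-dependent form of (3) gives
$$\tfrac12\dot E\le[\bar f_{\hat\theta}]_\gamma+\sum_i\tilde\theta_i[\bar g_i]_\gamma+J^\top\Big(w-w_d+\sum_i\dot{\hat\theta}_i\int_\gamma Q_i\Big)\le-\lambda E+\sum_i\tilde\theta_i[\bar g_i]_\gamma.$$
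Thus (13) yields $\dot V\le-2\lambda E$, and the rest of the proof of Theorem 2 applies unchanged. ∎

Two lemmas are needed for the counts. Let $\mathfrak n$ be the free nilpotent Lie algebra of step $\tau$ on generators $\xi_1,\dots,\xi_\ell$ of degree one. Let $\mathcal N_{\ell,\tau}$ be the graded $\mathfrak n$-module with generators $e_1,\dots,e_\ell$ of degree zero and relations $\xi_ie_j+\xi_je_i=0$.

**Lemma 1.** *The module $\mathcal N_{\ell,\tau}$ is finite-dimensional. For $\ell\ge2$, $\dim\mathcal N_{\ell,2}=\binom{2\ell+1}{\ell-1}$.*

*Proof.* Write $\mathcal N=\mathcal N_{\ell,\tau}$. In $\mathcal N/[\mathfrak n,\mathfrak n]\mathcal N$, the element $\xi_k\xi_ie_j$ is symmetric in $k,i$ and skew in $i,j$, so it vanishes. This quotient is therefore finite-dimensional.

That property implies $\dim\mathcal N<\infty$ for any nonnegatively graded module over a finite-dimensional positively graded Lie algebra (cf. [16]). The proof is by induction on $\dim[\mathfrak n,\mathfrak n]$, the abelian case being trivial. A nonzero homogeneous $\zeta\in[\mathfrak n,\mathfrak n]$ of highest degree is central. The induction hypothesis for $\mathfrak n/\mathbb R\zeta$ shows that $\mathcal N/\zeta\mathcal N$ is finite-dimensional. By induction on degree, homogeneous lifts of a basis generate $\mathcal N$ over $\mathbb R[\zeta]$.

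Hence $\mathcal N/(\zeta-1)\mathcal N$ is a finite-dimensional $\mathfrak n$-module. On it $\zeta$ acts as the identity, yet has trace zero as a sum of commutators. So this module is zero. The finitely generated $\mathbb R[\zeta]$-module $\mathcal N$ then has no free summand, and is finite-dimensional.

For $\tau=2$, grade $\mathfrak g=\mathfrak{so}(2\ell+1,\mathbb C)$ by the coefficient of the short simple root $\epsilon_\ell$. Then $\mathfrak g_0=\mathfrak{gl}_\ell$ and $\mathfrak g_-=\mathfrak n\otimes\mathbb C$, with $\xi_i$ of weight $-\epsilon_i$. Let $F$ be the irreducible $\mathfrak g_0$-module of highest weight $\mu=\epsilon_1+\dots+\epsilon_{\ell-1}$. It is $\mathfrak g_{-1}$ twisted by a character, with basis $e_j$ corresponding to $\xi_j$ and highest vector $e_\ell$.

By [22, Theorem 21.4], the irreducible $\mathfrak g$-module of dominant integral highest weight $\mu$ is the Verma module modulo the submodule generated by the vectors $Y_i^{\mu_i+1}e_\ell$. Here the $Y_i$ are the negative simple root vectors and the $\mu_i$ are the values of $\mu$ on the simple coroots. The relations with $i<\ell$ produce $U(\mathfrak g_-)\otimes F$.

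Since $\mu_\ell=0$, the last relation is $\xi_\ell e_\ell=0$. This vector is killed by the positive root vectors, and under $\mathfrak g_0$ it generates the span of the $\xi_ie_j+\xi_je_i$. The irreducible module is therefore $\mathcal N\otimes\mathbb C$. It is also $\Lambda^{\ell-1}\mathbb C^{2\ell+1}$, which has the stated dimension. ∎

Let $X_1,\dots,X_\ell$ be a local orthonormal frame of $H$. A field $g=\sum_jg^jX_j$ is differentially matched exactly when
$$X_ig^j+X_jg^i=-\sum_k(\mathcal L_{X_k}M)(X_i,X_j)\,g^k. \tag{17}$$
Call $X_{i_1}\cdots X_{i_k}g^j$ a word of length $k$. An expression has *order $k$* if, on solutions of (17), it equals a combination of words of length at most $k$ with smooth coefficients independent of $g$. A finite list $\mathcal G$ of such expressions is *closed* if it contains the $g^j$ and $X_i\mathcal G=A_i(x)\mathcal G$ for smooth matrices $A_i$.

**Lemma 2.** *Let $H$ be bracket generating throughout a connected open set $O$. If there is a closed list of length $N$ near some point of $O$, then the restrictions of $\mathcal U$ to $O$ form a space of dimension at most $N$. Near a point where brackets of length at most $\tau$ span $\mathbb R^n$, there is a closed list of length $\dim\mathcal N_{\ell,\tau}$.*

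*Proof.* For the second claim, choose words that form a basis of $\mathcal N_{\ell,\tau}$. In the free module over the free associative algebra, any word of length $k$ is a combination of basis words and of terms of degree $k$ of two kinds:
$$P(\xi_ie_j+\xi_je_i)\qquad\text{and}\qquad PCP'e_j.$$
Here $P,P'$ are monomials and $C$ is a commutator of length $\tau+1$.

Substitute $X_i$ for $\xi_i$ and $g^j$ for $e_j$. Terms of the first kind have order $k-1$ by (17). So do terms of the second kind, because $C$ becomes a smooth combination of brackets of length at most $\tau$. By induction on $k$, every word is a smooth combination of the basis words, which thus form a closed list.

Along a curve tangent to $H$, a closed list solves a linear differential equation. By Chow's theorem, if it vanishes at a point then $g$ vanishes nearby. Closed lists exist near every point of $O$. The set where $g$ vanishes to infinite order is therefore both open and closed in $O$. Hence $g|_O$ is determined by the value of any closed list at one point. ∎

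**Proof of Theorem 4.** (i) Since $J$ is constant along $\gamma$,
$$\sigma(x)-\sigma(x_d)=\int_\gamma\alpha=J\int_0^1\frac{ds}{b^\top Mb}.$$
Equal values of $\sigma$ give $J=0$, and then (6) gives $\dot E\le-2\lambda E$ for any inputs. So $\sigma$ is a sliding variable.

If $0\ne g\in\mathcal U$, then $\psi(\sigma)g\in\mathcal U$ for every smooth $\psi$, because $D\sigma$ vanishes on $H$. Since $D\sigma$ is nowhere zero, these fields span an infinite-dimensional space.

(ii) The flow of $b$ is complete, consists of isometries and preserves $\alpha$. Since $\alpha b=1$, Cartan's formula gives $d\alpha(b,\cdot)=0$. The form $\alpha$ is not exact on $\mathbb R^n$, so $d\alpha\ne0$ at some point $x^\circ$. Let $O$ be the component of $\{d\alpha\ne0\}$ containing $x^\circ$. It is invariant under the flow, and $H+[H,H]=\mathbb R^n$ on it.

*Step 1: a closed list.* Near $x^\circ$, write $[X_i,X_j]=\omega_{ij}b$ modulo $H$, with $\omega(x^\circ)\ne0$. Every vector field is a smooth combination of the $X_i$ and one bracket, so it raises order by at most two. Consider the list
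$$g^j,\qquad X_ig^j\ \ (i<j),\qquad bg^j. \tag{18}$$
Its length is $2\ell+\binom\ell2=n(n+1)/2-1$. By (17) it spans the expressions of order one. Modulo these and the $bg^j$, the word $X_kX_ig^j$ is symmetric in $k,i$ and skew in $i,j$, hence zero. So (18) spans the expressions of order two. It remains to show that $X_ibg^j$ has order two.

For constant $a,c\in\mathbb R^\ell$, put
$$X=\sum a_iX_i,\quad Y=\sum c_iX_i,\quad Z=[X,Y],\quad\phi=\sum a_jg^j,\quad\chi=\sum c_jg^j,\quad\beta=X\chi.$$
By (17), the expressions $X\phi$, $Y\chi$ and $\beta+Y\phi$ have order zero. Modulo order one, it follows that $Y\beta\equiv-Z\chi$ and $X\beta\equiv-Z\phi$. The expressions $[X,Z]\chi$ and $[Y,Z]\phi$ have order two. Hence, modulo order two,
$$Z\beta=XY\beta-YX\beta\equiv-XZ\chi+YZ\phi\equiv-ZX\chi+ZY\phi\equiv-2Z\beta.$$
Thus $Z\beta$ has order two, and so does $\omega(a,c)\sum_{i,j}a_ic_j\,bX_ig^j$.

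The pairs $(a,c)$ with $\omega(a,c)\ne0$ at $x^\circ$ form a nonempty open set, so finitely many of the corresponding matrices $ac^\top$ span all matrices. Each $bX_ig^j$ therefore has order two near $x^\circ$. So does $X_ibg^j=bX_ig^j+[X_i,b]g^j$. The list (18) is closed, and Lemma 2 bounds the dimension of the restrictions of $\mathcal U$ to $O$.

*Step 2: restriction to $O$ is injective.* Let $g\in\mathcal U$ vanish on $O$, and let $C$ be the closure of the orbit of $x^\circ$ under the flow of $b$. The set $O$ contains a ball about $x^\circ$. By invariance it contains a ball of the same radius about each point of the orbit, so $C\subset O$.

Given $x\notin O$, take a shortest geodesic from $x$ to $C$. Since $C$ is invariant, this geodesic ends orthogonally to $b$. Its momentum is therefore zero, and its initial velocity $\delta^\circ$ lies in $H_x$. For every $\delta\in H_x$ near $\delta^\circ$, the geodesic $\exp_x(s\delta)$ has zero momentum and ends in $O$. By (8), $\langle g(x),\delta\rangle=0$ on an open subset of $H_x$. Since $g(x)\in H_x$, it follows that $g(x)=0$.

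This proves the bound. Section V shows that it is attained. ∎

**Proof of Corollary 1.** By Theorem 1, $\nu\ge n(n+1)/2$, so case (i) of Theorem 4 holds. The family (14) has $n(n+1)/2-1$ unmatched directions and, by Theorem 6(i), no common sliding variable. ∎

**Proof of Theorem 5.** Part (i) and the bound in (ii) follow from Lemmas 1 and 2 with $O=\mathbb R^n$.

For equality, identify $\mathbb R^n$ with the simply connected group of $\mathfrak n$ for $\tau=2$. Take a left-invariant metric for which the $\xi_i$ are orthonormal and orthogonal to the center. It is complete. Let the inputs be a basis of the central fields. These are right-invariant, hence Killing.

The left-invariant fields $X_i$ of the $\xi_i$ frame $H$. Their brackets are central, so the right side of (17) vanishes. If $y_i$ are the exponential coordinates along the $\xi_i$, then $X_iy_j=\delta_{ij}$, and $f=-\sum_iy_iX_i$ satisfies Assumption 1 with $\lambda=1$.

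The group acts on $\mathcal N_{\ell,2}$. For a linear functional $\eta$ on this module, put $g^j(x)=\eta(x\cdot e_j)$. Then $X_ig^j=\eta(x\cdot\xi_ie_j)$, so (17) holds. The words in $g$ at the identity recover $\eta$. Hence $\nu\ge\dim\mathcal N_{\ell,2}$.

For (iii), choose linear coordinates $(y,v)$ with $B=[0\ \ I]^\top$. Then $M$ does not depend on $v$, and $H=\{\delta_v=L(y)\delta_y\}$ with $L$ analytic. Let $L_i$ be the columns of $L$, and put $F_{ij}=\partial_iL_j-\partial_jL_i$. The iterated brackets of the fields $\partial_{y_i}+L_i\cdot\partial_v$ are vertical, with coefficients the $F_{ij}$ and their partial derivatives.

If these fail to span $\mathbb R^m$ at some point, then for some $c\ne0$ every $c^\top F_{ij}$ vanishes there to infinite order, hence identically. So $c^\top L=Dk$ for a function $k$. The function $\sigma=c^\top v-k(y)$ has a nowhere zero differential that vanishes on $H$. The argument of Theorem 4(i) gives $\nu\in\{0,\infty\}$. ∎

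**Proof of Theorem 6.** (i) Let $\sigma$ be continuous, and let $e$ range over the unit circle of the $(y_1,y_2)$-plane, on which $\Omega$ is a quarter turn. The function $\sigma(\Omega e,0)-\sigma(e,0)$ has mean zero, so it vanishes at some $e$. Take
$$c=e+\Omega e,\qquad a=e-\Omega e.$$
Both have norm $\sqrt2$. Since $a^\top e=1$, $a^\top\Omega e=-1$ and $\Omega^2e=-e$, the points $(e,0)$ and $(\Omega e,0)$ are both equilibria of (14) with $u=0$. They have the same value of $\sigma$ and do not converge to each other.

(ii) A common strong CCM does not depend on $v$, so it has the form
$$\delta_y^\top N(y)\delta_y+h(y)\big(\delta_v-L(y)\delta_y\big)^2.$$
With $F=-y+G$, the contraction condition reads
$$\delta_y^\top(\partial_FN)\delta_y+2\delta_y^\top N(D_yF+aL)\delta_y\le-2\lambda\,\delta_y^\top N\delta_y.$$
The only term containing $v$ is $v\,\delta_y^\top(\partial_aN)\delta_y$. Since $v$ is arbitrary, $\partial_aN=0$ for all $|a|\le\sqrt2$. Thus $N$ is constant, and $(y,v)\mapsto y$ is a Riemannian submersion onto a flat space.

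By part (i) and Theorem 4(i), the form $\alpha=dv-L\,dy$ of this metric is not exact. Hence some bracket of horizontal fields has a nonzero vertical part at some point. O'Neill's formula gives negative sectional curvature there. ∎
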